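\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]

\title{Optimal Rebalancing of Robotic Mobility-On-Demand Systems:\\ a Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the optimal rebalancing theorem of Zhang and Pavone. The theorem concerns a closed Jackson network of self-driving vehicles with passenger loss, positive arrival rates and mean travel times, and an irreducible destination matrix. It states that a linear program yields the cheapest open-loop rebalancing policy that equalizes vehicle availabilities. We observe that the constraints of this program are the traffic equations themselves, with every station utilization set to one. A single strict inequality then shows that the choice of solution to the traffic equations is immaterial. The proof uses no preparatory lemmas, Perron--Frobenius theory, or stationary distributions.
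\end{abstract}

\section{Introduction}

In a mobility-on-demand (MOD) system, customers pick up a shared vehicle at one station and leave it at another. Uneven demand drains some stations and crowds others. A robotic fleet can correct this by driving empty, and its operator would like to do so as little as possible.

Pavone, Smith, Frazzoli, and Rus \cite{fluid} reduced this problem to a linear program in a fluid model. Zhang and Pavone \cite[Theorem IV.3]{ZP} showed that the same program solves it in a Jackson network model, where an open-loop policy must make vehicles equally available at all stations. Their proof reduces the traffic equations through two lemmas and invokes the Perron--Frobenius theorem twice. The extension to human-driven fleets \cite{ZP2} also relies on that theorem. The extension to BCMP networks \cite{BCMP} proves two similar lemmas, and afterwards scales the utilizations to one.

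Related arguments appear in work on pricing. Waserhole and Jost \cite{WJ} showed that, with zero travel times, balanced demand makes the stationary distribution of the fleet uniform. Banerjee, Freund, and Lykouris \cite{BFL} deduce equal availabilities from balanced demand by starting at a station of largest availability and propagating equality through the network. Elmachtoub and Shi \cite[proof of Lemma 1]{ES} check that a conserved flow solves the traffic equations and insert it into the product-form distribution.

\emph{Statement of contributions}: We prove the theorem of \cite{ZP} under its original hypotheses, recalled in Section \ref{sec:model}, directly from the definitions. The idea is to scale the utilizations to one at the \emph{start}. There is then nothing to solve for: the road equations assign values to the road variables, and the station equations are the constraints of the linear program. This gives both directions of the reduction at once. The contribution is this shorter route, and its ingredients are not new. The scaling appears in \cite{BCMP}, and the checking of an explicit solution in \cite{ES}. Our last step is a one-station form of the classical maximum principle \cite[Section 1.5]{LP}, as used in \cite{BFL}. The feasible point that we exhibit is given in \cite[Section IV-B]{WPC}.

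\emph{Organization}: Section \ref{sec:back} fixes the terminology, and Section \ref{sec:model} states the model and the problem. Section \ref{sec:opt} contains the proof and compares it with earlier ones. Section \ref{sec:conc} concludes.

\section{Background Material}\label{sec:back}

A closed Jackson network has a stochastic routing matrix $R$. Its \emph{traffic equations} are $\pi=\pi R$, and a nonzero solution $\pi$ is a vector of \emph{relative throughputs}. Such a solution exists because the rows of $I-R$ sum to zero. The \emph{relative utilization} $\gamma_i$ of a single-server node $i$ is $\pi_i$ divided by its service rate.

The \emph{availability} of such a node is the stationary probability that it is nonempty. In the networks below it equals $\gamma_i$ times a factor independent of $i$ \cite[Section II]{ZP}. This fact motivates the constraint $\gamma_i=\gamma_j$ in the problem of \cite{ZP}. It plays no part in the proof.

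\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{Model of the MOD system}

We use the model of \cite{ZP}. There are $N\ge2$ stations and one road $ij$ for each ordered pair $i\ne j$. In all sums, doubly indexed terms have distinct indices. Road $ij$ has mean travel time $T_{ij}>0$. Customers reach station $i$ in a Poisson stream of rate $\lambda_i>0$, request destination $j$ with probability $p_{ij}$, and are lost if the station is empty. The matrix $(p_{ij})$ is stochastic, has zero diagonal, and is irreducible. Thus, for every nonempty proper set $M$ of stations, there are $k\notin M$ and $i\in M$ with $p_{ki}>0$.

An open-loop \emph{policy} $(\psi,\alpha)$ consists of rates $\psi_i\ge0$ and a stochastic matrix $(\alpha_{ij})$ with zero diagonal. It adds at station $i$ an independent Poisson stream of requests for empty trips, with rate $\psi_i$ and destination probabilities $\alpha_{ij}$. These requests are also lost if the station is empty. The total rate of requests for road $ij$ is
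\[
f_{ij}=\lambda_ip_{ij}+\psi_i\alpha_{ij}.
\]

\subsection{The Jackson network}

Station $i$ is a single-server node of rate $\lambda_i+\psi_i$, so that $\pi_i=(\lambda_i+\psi_i)\gamma_i$. It sends a vehicle to road $ij$ with probability $f_{ij}/(\lambda_i+\psi_i)$. Road $ij$ is an infinite-server node that sends every vehicle to station $j$. The traffic equations at road $ij$ and at station $i$ are therefore
\begin{equation}\label{eq:traffic}
\pi_{ij}=\gamma_if_{ij},
\qquad
(\lambda_i+\psi_i)\gamma_i=\sum_j\pi_{ji}.
\end{equation}

\subsection{Problem formulation}

\begin{quote}
\textbf{Optimal Rebalancing Problem (ORP)} \cite{ZP}: Over all policies $(\psi,\alpha)$,
\begin{align*}
&\text{minimize} && \sum_{i,j}T_{ij}\psi_i\alpha_{ij}\\
&\text{subject to} && \gamma_1=\dots=\gamma_N,
\end{align*}
where $\gamma$ comes from a nonzero solution $\pi$ of \eqref{eq:traffic}.
\end{quote}
We call a policy \emph{feasible} if the constraint holds for some such $\pi$. The theorem shows that it then holds for all of them.

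\section{Optimal Rebalancing}\label{sec:opt}

\subsection{The theorem and its proof}

\begin{theorem}[Zhang and Pavone \cite{ZP}]\label{thm:main}
Under the assumptions of Section \ref{sec:model}, the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
&\underset{\beta_{ij}\ge0}{\text{\emph{minimize}}} && \sum_{i,j}T_{ij}\beta_{ij}\\
&\text{\emph{subject to}} && \sum_j(\beta_{ij}-\beta_{ji})=-\lambda_i+\sum_j\lambda_jp_{ji}\quad\forall i
\end{aligned}
\end{equation}
is feasible and attains its minimum. For any optimal $\beta$, the policy with $\alpha_{ii}=0$ and, for $j\neq i$,
\begin{equation}\label{eq:policy}
\psi_i=\sum_k\beta_{ik},\qquad
\alpha_{ij}=
\begin{cases}
\beta_{ij}/\psi_i & \text{if }\psi_i>0,\\
1/(N-1) & \text{if }\psi_i=0,
\end{cases}
\end{equation}
is optimal for the ORP. This holds whichever nonzero solution of \eqref{eq:traffic} is used to define $\gamma$.
\end{theorem}

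\begin{proof}
\emph{Step 1: substitute $\gamma\equiv1$.} Equations \eqref{eq:traffic} are homogeneous, and $\gamma\equiv0$ forces $\pi=0$. So a policy is feasible if and only if \eqref{eq:traffic} has a solution with $\gamma\equiv1$. With this substitution the road equations merely assign $\pi_{ij}=f_{ij}$, and the station equations read
\begin{equation}\label{eq:balance}
\lambda_i+\psi_i=\sum_jf_{ji}\qquad\forall i.
\end{equation}
Put $\beta_{ij}=\psi_i\alpha_{ij}$. Then $\psi_i=\sum_j\beta_{ij}$ and $f_{ji}=\lambda_jp_{ji}+\beta_{ji}$, so \eqref{eq:balance} is the constraint of \eqref{eq:lp}. Thus a policy is feasible exactly when its $\beta$ is, and the two have the same cost. Every $\beta\ge0$ arises in this way from the policy \eqref{eq:policy}, so an optimal $\beta$ gives an optimal policy.

\emph{Step 2: an optimum exists.} The point $\beta_{ij}=\lambda_jp_{ji}$, which reverses every customer trip, is feasible for \eqref{eq:lp}. Since all $T_{ij}>0$, the feasible points of no greater cost form a compact set, and the minimum is attained.

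\emph{Step 3: the choice of $\pi$ is immaterial.} Suppose that a feasible policy also had a solution of \eqref{eq:traffic} with $\gamma$ nonconstant. By irreducibility there are stations $k,i$ with $\gamma_k<\gamma_i=\max_j\gamma_j$ and $f_{ki}\ge\lambda_kp_{ki}>0$. Then \eqref{eq:traffic} and \eqref{eq:balance} give
\[
(\lambda_i+\psi_i)\gamma_i=\sum_j\gamma_jf_{ji}
<\gamma_i\sum_jf_{ji}=(\lambda_i+\psi_i)\gamma_i,
\]
a contradiction.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof in \cite{ZP} first analyzes the throughputs of an arbitrary policy. It folds the traffic equations onto the stations (Lemma IV.1). It then proves $\gamma>0$ by Perron--Frobenius and derives a linear system for $\gamma$ (Lemma IV.2). Finally, it builds an auxiliary stochastic matrix, checks that this matrix is irreducible, and applies Perron--Frobenius again.

Step 1 needs none of this, because the constraint of the ORP already says what $\gamma$ must be. In particular, the positivity of $\gamma$ is replaced by the fact that $\pi\ne0$. The linear system for $\gamma$ survives only as the first equality in Step 3, where it is one half of \eqref{eq:traffic} inserted into the other.

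The related arguments in \cite{WJ,BFL,ES} pass through the stationary distribution of the fleet. The proof above uses only the linear equations \eqref{eq:traffic}. Its one inequality is taken at a single station, requires no propagation along paths, and is valid whatever the signs of the $\gamma_j$.

\subsection{The role of irreducibility}

Steps 1 and 2 do not use irreducibility. They solve the ORP for every stochastic $(p_{ij})$ with zero diagonal, provided that the constraint is required only for \emph{some} nonzero $\pi$. They are also the entire proof if one grants, as the background section of \cite{ZP} does, that $\pi$ is unique up to scale. We include Step 3 so that this fact need not be quoted.

Step 3 can fail without irreducibility. Take two disjoint pairs of stations, with all $\lambda_i=1$ and each customer traveling to the other station of the same pair. The policy $\psi=0$ satisfies \eqref{eq:balance}, yet \eqref{eq:traffic} allows $\gamma$ to take a different value on each pair.

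\section{Conclusions}\label{sec:conc}

In the Jackson model of \cite{ZP}, the optimal open-loop rebalancing problem becomes a linear program as soon as the free scale of the throughputs is fixed. Irreducibility serves only to make the choice of throughputs immaterial. Like the original, the theorem compares open-loop policies under the cost $\sum_{i,j}T_{ij}\psi_i\alpha_{ij}$, and makes no claim about policies that react to the state of the fleet.

\end{document}
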